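\documentclass[aps,11pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools,dsfont}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
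\allowdisplaybreaks

\begin{document}

\title{\Large The cost of one-way entanglement dilution with free $k$-extendible states converges to the entanglement cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that Alice and Bob prepare many copies of a finite-dimensional bipartite state, with vanishing error, using ebits, local operations, and classical communication from Alice to Bob. Suppose also that they receive for free any state, of any finite dimension, that is $k$-extendible on Bob's side. We prove that for every target state the optimal ebit rate converges to the ordinary entanglement cost as $k\to\infty$, with an explicit error bound. The number of copies tends to infinity before $k$ does, so the free state need not be close to a separable one. In fact, we show that a $k$-extendible state whose unextended system has dimension $d>k$ can have entanglement cost at least $\log_2(d/ek)$. The convergence proof reuses the free state many times, at a small price in postselection, and combines this with the recent theorem that correlations between copies do not lower the entanglement cost. We obtain two applications. First, the classical capacity of a channel, assisted by unlimited entanglement that is $k$-extendible on the receiver's side, converges to the unassisted capacity. Second, if one side of many copies of a state is distributed among $k$ observers, then their average mutual information with the other side, per copy, exceeds the best rate of a collective measurement by an amount that vanishes as $k\to\infty$, uniformly in the number of copies.
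\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A bipartite state is $k$-extendible if Bob's correlations with Alice can be held by $k$ parties at once. The separable states are exactly those that are $k$-extendible for all $k$~\cite{Wer89,DPS04}. This fact motivates the resource theories of unextendibility of Kaur, Das, Wilde, and Winter~\cite{KDWW19} and of Wang, Wang, and Wilde~\cite{WWW24}. The latter authors used two-extendibility to limit one-way distillation, and they proposed general $k$ and entanglement dilution as directions for further work.

Behind this program is the expectation that unextendibility of high order measures the same resource as entanglement. For one copy of a fixed state, de Finetti theorems justify the expectation. For asymptotic rates they do not, because $k$ stays fixed while the dimension grows exponentially with the number of copies. Extendible states of large dimension can be useful. For example, two-extendible states are the states generated by symmetric side channels~\cite{SSW08,BO13}, and they make some bound entangled states distillable~\cite{SY08}.

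We confirm the expectation for dilution. Let $E_C^{(k)}(\rho)$ be the ebit rate needed to prepare $\rho$ by local operations and one-way classical communication (1-LOCC) when all states that are $k$-extendible on the receiver's side are free. Let $E_C(\rho)$ be the usual entanglement cost. All systems are finite dimensional, and all rates refer to vanishing error. The results are the following.

\begin{enumerate}
\item We prove that $\lim_{k\to\infty}E_C^{(k)}(\rho)=E_C(\rho)$ for every bipartite state (Section~\ref{sec:main}). The error bound depends only on $k$ and the dimensions of one copy of $\rho$. It holds at every blocklength and for free states of every size.

\item We deduce that conditioning on a $k$-extendible system lowers entropy by little more than classical conditioning can, per copy and for large $k$ (Section~\ref{sec:entropy}). This gives a many-copy version of a theorem of Brand\~ao, Piani, and Horodecki on broadcasting correlations (Section~\ref{sec:broadcast}). It also shows that the gain in classical capacity from $k$-extendible entanglement vanishes as $k\to\infty$ (Section~\ref{sec:capacity}).

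\item We show that the free states themselves can be almost maximally expensive. For $d>k\geq2$ there is a $k$-extendible state with $|A|=d$ and $E_C\geq\log_2(d/ek)$, where Bob's dimension may be exponential in $d$ (Section~\ref{sec:examples}). The first result therefore cannot be proved by showing that extendible states are cheap to prepare.
\end{enumerate}

\begin{remark}[Comparison with earlier work]
The trace-norm de Finetti theorem~\cite{CKMR07} needs $k$ to exceed the dimension of the extended system, which is unbounded here. The theorem of Brand\~ao, Christandl, and Yard~\cite{BCY11} needs $k$ to exceed the number of Alice's qubits. It also controls only one-way LOCC measurements, whereas Bob processes the free state jointly with his ebits. Neither applies at fixed $k$.

Several tools are borrowed. Finding a small conditional mutual information by the chain rule is the method of~\cite{BCY11,BPH15}. Turning state redistribution into an operator inequality is due to Brand\~ao, Harrow, Oppenheim, and Strelchuk~\cite{BHOS15}; see also~\cite{LW14}. Polynomial filters of small Schmidt rank come from proofs of area laws~\cite{AKLV13}. The equality of marginal and ordinary entanglement cost~\cite{Corr26} is an essential input, which we quote in Section~\ref{sec:cost}. The main new step is Proposition~\ref{prop:recycle}, in which Bob undoes his decoding and so recovers a free state of arbitrary size.
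\end{remark}

\section{Preliminaries}

\subsection{Notations}

The dimension of a system $A$ is $|A|$, its maximally mixed state is $\pi_A$, and $A^n$ denotes $n$ copies of it. We write $\Phi^M$ for a maximally entangled state of Schmidt rank $M$. Logarithms are binary. The symbols $H(A|B)$ and $I(A;B|C)$ denote conditional entropy and conditional mutual information. We write $h$ for the binary entropy and set
\begin{equation}
g(x)\coloneqq(1+x)\log(1+x)-x\log x .
\end{equation}
The function $g$ is increasing, and $h\leq g$ on $[0,1]$. The \emph{average marginal} of a state $\omega$ on $A^nB^n$ is the state $\frac1n\sum_i\omega_{A_iB_i}$ on $AB$.

A state $\sigma_{XJ}$ is \emph{$k$-extendible on $J$} if it is the marginal of a state on $X$ and $k$ copies of $J$ that is invariant under permutations of those copies. We always take $k\geq2$. A 1-LOCC channel has the form $\sum_x\cE^x\ox\cD^x$, where $\{\cE^x\}_x$ is an instrument of Alice and each $\cD^x$ is a channel of Bob.

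The \emph{Schmidt number} of a bipartite state is the least $S$ such that the state is a mixture of pure states of Schmidt rank at most $S$~\cite{TH00}. Local channels do not increase it. Sending a system $G$ from Alice to Bob multiplies it by at most $|G|$.

\subsection{Entanglement cost}\label{sec:cost}

Let $d\coloneqq\min\{|A|,|B|\}$. We use the following known facts about states on $AB$.

\begin{enumerate}
\item[(F1)] The entanglement cost is $E_C(\rho)=\lim_n\frac1nE_F(\rho^{\ox n})$, where $E_F$ is the entanglement of formation, and 1-LOCC protocols achieve it~\cite{HHT01}. It is symmetric in $A$ and $B$, at most $\log d$, and convex~\cite{DHR02}.

\item[(F2)] If $\frac12\|\rho-\xi\|_1\leq\varepsilon\leq1$ and $\eta=\sqrt{\varepsilon(2-\varepsilon)}$, then $|E_C(\rho)-E_C(\xi)|\leq2\eta\log d+g(\eta)$~\cite{Win16}.

\item[(F3)] The entanglement cost of $\xi$ is unchanged if one requires only that every single-pair marginal of the output converge to $\xi$, allowing arbitrary correlations between pairs~\cite[Corollary~5]{Corr26}. See also~\cite{All26}.
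\end{enumerate}

We need (F3) in the following form. If a pure state on $A^LB^L$ has Schmidt rank at most $S$ and average marginal $\xi$, then
\begin{equation}\label{eq:marginal}
E_C(\xi)\leq\frac1L\log S .
\end{equation}
Indeed, copies of that state can be prepared at $\log S$ ebits each, and a shared random cyclic shift of the pairs makes every marginal equal to $\xi$.

\subsection{Transferring a quantum system}

We also use two coding theorems.

\begin{enumerate}
\item[(F4)] \emph{State redistribution}~\cite{DY08,YD09}. Let $\xi_{XYZR}$ be pure and $q>\frac12I(X;Z|Y)_\xi$. For all large $N$ there are a maximally entangled state $\Phi_{KK'}$ and channels $\cE_N:X^NR^NK\to C$ and $\cF_N:CK'Y^N\to X^NY^N$, with $|C|\leq2^{Nq}$, such that
\begin{equation}
\big\|\cF_N\circ\cE_N(\xi^{\ox N}\ox\Phi_{KK'})-\xi_{XYZ}^{\ox N}\big\|_1\to0 .
\end{equation}

\item[(F5)] \emph{State merging}~\cite{HOW07}. Suppose that Alice holds $AB$ and Bob holds $J$ in each of $N$ copies of $\xi_{ABJ}$. For every $r>\max\{0,H(B|J)_\xi\}$, a 1-LOCC protocol using at most $Nr$ ebits transfers $B^N$ to Bob, with trace-norm error tending to zero as $N\to\infty$.
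\end{enumerate}

\section{Entanglement dilution with free extendible states}\label{sec:main}

Section~\ref{sec:statement} defines the task and states the main theorem. Sections~\ref{sec:recycle} and~\ref{sec:filter} supply the two steps of the argument, and Section~\ref{sec:proof} combines them.

\subsection{The assisted entanglement cost}\label{sec:statement}

\begin{definition}[Assisted entanglement cost]
An $(n,M,\varepsilon)$ protocol of order $k$ for $\rho_{AB}$ consists of a state $\sigma_{A_0J}$ that is $k$-extendible on $J$, called the helper, and a 1-LOCC channel $\cL$ such that
\begin{equation}
\tfrac12\big\|\cL(\Phi^M\ox\sigma)-\rho^{\ox n}\big\|_1\leq\varepsilon .
\end{equation}
Alice holds $A_0$ and Bob holds $J$. Their dimensions are arbitrary and may depend on $n$. The assisted cost $E_C^{(k)}(\rho)$ is the infimum of $\limsup_n\frac1n\log M_n$ over sequences of $(n,M_n,\varepsilon_n)$ protocols of order $k$ with $\varepsilon_n\to0$.
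\end{definition}

The restriction to one-way communication is necessary. An ebit whose second half is erased with probability $1-1/k$ is $k$-extendible. If Bob could report the erasures, such helpers would supply unlimited ebits.

The error term in all of our results is
\begin{equation}\label{eq:Delta}
\Delta_k\coloneqq4\beta\log d+2g(\beta),\qquad
\beta\coloneqq\left(\frac{3\log(|A||B|)}{\lfloor\log k\rfloor}\right)^{1/3},\qquad d=\min\{|A|,|B|\}.
\end{equation}
For fixed $|A|$ and $|B|$, it tends to zero as $k\to\infty$.

\begin{theorem}[Convergence]\label{thm:main}
For every state $\rho_{AB}$ and every $k\geq2$,
\begin{equation}
E_C(\rho)-\Delta_k\leq E_C^{(k)}(\rho)\leq E_C^{(k+1)}(\rho)\leq E_C(\rho).
\end{equation}
In particular, $\lim_{k\to\infty}E_C^{(k)}(\rho)=E_C(\rho)$.
\end{theorem}

We derive this from a bound that holds at every blocklength and involves only the average marginal of the output.

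\begin{theorem}[Finite-blocklength bound]\label{thm:finite}
Let $\tau_{A^nGJ}$ be $k$-extendible on $J$, let $\cD:GJ\to B^n$ be a channel, and let $\bar\rho$ be the average marginal of $\cD(\tau)$. Then
\begin{equation}
\frac1n\log|G|\geq E_C(\bar\rho)-\Delta_k .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} follows in a few lines. Its last two inequalities hold by inclusion of the sets of helpers and by (F1). For the first, consider a protocol with $\cL=\sum_x\cE^x\ox\cD^x$, and let $G$ be Bob's half of $\Phi^M$. Just before Bob acts, the state is
\begin{equation}\label{eq:normal}
\tau_{A^nGJX}=\sum_x\cE^x(\Phi^M\ox\sigma)\ox\proj{x}_X .
\end{equation}
It is $k$-extendible on $JX$, since we can extend $\sigma$ and copy $x$. Theorem~\ref{thm:finite} gives $\frac1n\log M\geq E_C(\bar\rho)-\Delta_k$, where $\frac12\|\bar\rho-\rho\|_1\leq\varepsilon$. Now let $\varepsilon\to0$ and use (F2).

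The same argument applies when $k$ depends on $n$. Helpers whose order tends to infinity with $n$, however slowly, leave the entanglement cost exactly unchanged.

\subsection{Recycling the helper}\label{sec:recycle}

We will pay for the helper once and use it many times, so that its size does not affect the rate. Each party must then recreate locally the systems that it has given away. This is possible with a postselection probability governed by a conditional mutual information. We keep track of such probabilities as follows.

\begin{definition}[Domination]
Let $\xi$ be a state on a system $W$, and let $\Gamma_N\geq0$ be operators on $W^N$. We write $\Gamma_N\succeq_a\xi$ if there are operators $\alpha_N\geq0$ such that $\|\alpha_N-\xi^{\ox N}\|_1\to0$ and $\Gamma_N\geq2^{-Na}\alpha_N$ for all large $N$.
\end{definition}

The next lemma gives three rules for this relation (proof in Appendix~\ref{app:rules}). The third is the argument of~\cite{BHOS15}, adapted to imperfect inputs so that it can be iterated.

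\begin{lemma}[Rules for domination]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Gamma_N\succeq_a\xi$ and $\cN$ is a channel, then $\cN^{\ox N}(\Gamma_N)\succeq_a\cN(\xi)$.
\item[(b)] Suppose that $\Gamma_N\succeq_a\xi_{OW}$ and that projectors $\Pi_N$ on $O^N$ satisfy $\tr[\Pi_N\xi_O^{\ox N}]\to1$. Then $\tr_{O^N}[\Pi_N\Gamma_N\Pi_N]\succeq_a\xi_W$.
\item[(c)] For every state $\xi_{XYZ}$ and every $c>I(X;Z|Y)_\xi$, there are channels $\cP_N:Y^N\to X^NY^N$ such that, for every sequence $\Gamma_N$ and every $a$,
\begin{equation}
\Gamma_N\succeq_a\xi_{YZ}\quad\Longrightarrow\quad\cP_N(\Gamma_N)\succeq_{a+c}\xi_{XYZ}.
\end{equation}
\end{enumerate}
\end{lemma}

For the rest of this subsection, $A$ and $B$ denote the entire output of a protocol. Let $\tau_{AGJ_0\cdots J_{k-1}}$ be invariant under permutations of the $J_i$. Let $V:GJ_0\to BJ'$ be a Stinespring isometry of Bob's channel $\cD$, and put $\omega\coloneqq V\tau V^\dagger$.

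Decoding uses up $J_0$. Rule (c) cannot recreate it cheaply, because its dimension is unbounded. Instead, Bob will recreate the output $B$ and run $V$ backwards. The next lemma shows that this step and Alice's step are both cheap when each party holds a suitable number of the other copies of $J$ (proof in Appendix~\ref{app:scale}).

\begin{lemma}[Choice of scale]\label{lem:scale}
There is an integer $m\geq0$ with $2m\leq k-1$ such that $Y=J_1\cdots J_m$ and $Z=J_{m+1}\cdots J_{2m}$ satisfy
\begin{equation}
I(AG;J_0Z|Y)_\tau+I(B;Y|J'Z)_\omega\leq\frac{2\log(|A||B||G|)}{\lfloor\log k\rfloor}.
\end{equation}
\end{lemma}

\begin{proposition}[Recycling]\label{prop:recycle}
Let $c>2\log(|A||B||G|)/\lfloor\log k\rfloor$, and let $\Pi_N$ be projectors on $(AB)^N$ with $\tr[\Pi_N\omega_{AB}^{\ox N}]\to1$. For every fixed integer $t\geq1$ and all sufficiently large $N$, there is a state $\Sigma$ on $(AB)^{Nt}$ with Schmidt number at most $|J|^{kN}|G|^{Nt}$ such that
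\begin{equation}\label{eq:recycle}
\tr\big[\Pi_N^{\ox t}\,\Sigma\big]\geq\tfrac12\,2^{-cNt}.
\end{equation}
\end{proposition}

\begin{proof}
Take $Y$ and $Z$ from Lemma~\ref{lem:scale}, and write $c=c_1+c_2$ with
\begin{equation}
c_1>I(AG;J_0Z|Y)_\tau,\qquad c_2>I(B;Y|J'Z)_\omega .
\end{equation}
Put $\kappa\coloneqq\tau_{YJ_0Z}$. The parties start with a memory in the state $\kappa^{\ox N}$, of which Alice holds $Y^N$ and Bob holds $(J_0Z)^N$. They perform the following round $t$ times.
\begin{enumerate}
\item Alice applies the channel $Y^N\to(AGY)^N$ given by Lemma~\ref{lem:rules}(c) for the state $\tau_{AGYJ_0Z}$ and the constant $c_1$.
\item She sends $G^N$ to Bob, who applies $V^{\ox N}$.
\item They set $(AB)^N$ aside as the output of this round.
\item Bob applies the channel $(J'Z)^N\to(BJ'Z)^N$ given by Lemma~\ref{lem:rules}(c) for the state $\omega_{BYJ'Z}$ and the constant $c_2$. This creates new systems $B^N$.
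\item To each new copy of $BJ'$ he applies a channel that is a left inverse of $V(\cdot)V^\dagger$, and he discards $G$.
\end{enumerate}
At the end of a round, Alice again holds $Y^N$ and Bob holds $(J_0Z)^N$.

Let $\Sigma$ be the joint state of the $t$ outputs. The initial memory has Schmidt number at most $|Y|^N\leq|J|^{kN}$. The only nonlocal operation in a round is the transmission of $G^N$. This proves the bound on the Schmidt number.

To prove \eqref{eq:recycle}, let $\cT_N$ be the completely positive map on the memory obtained by replacing step~3 with $\tr_{(AB)^N}[\Pi_N(\cdot)\Pi_N]$. Outputs are never touched after being set aside, so
\begin{equation}\label{eq:transfer}
\tr\big[\Pi_N^{\ox t}\,\Sigma\big]=\tr\big[\cT_N^{\,t}(\kappa^{\ox N})\big].
\end{equation}
Suppose that $\Gamma_N\succeq_a\kappa$. Lemma~\ref{lem:rules} shows which state is dominated after each step of $\cT_N$:
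\begin{center}
\begin{tabular}{c|c|l|l}
step & rule & dominated state & exponent\\\hline
1 & (c) & $\tau_{AGYJ_0Z}$ & $a+c_1$\\
2 & (a) & $\omega_{ABYJ'Z}$ & $a+c_1$\\
3 & (b) & $\omega_{YJ'Z}$ & $a+c_1$\\
4 & (c) & $\omega_{BYJ'Z}=V\tau_{GYJ_0Z}V^\dagger$ & $a+c$\\
5 & (a) & $\tau_{YJ_0Z}=\kappa$ & $a+c$
\end{tabular}
\end{center}
Thus $\cT_N(\Gamma_N)\succeq_{a+c}\kappa$. Since $\kappa^{\ox N}\succeq_0\kappa$ and $t$ is fixed, induction gives $\cT_N^{\,t}(\kappa^{\ox N})\succeq_{tc}\kappa$. Taking the trace and using \eqref{eq:transfer} proves \eqref{eq:recycle}.
\end{proof}

\subsection{Removing the postselection}\label{sec:filter}

Proposition~\ref{prop:recycle} produces a state that passes a test with exponentially small probability. When the test concerns an empirical average, a polynomial filter turns this into a statement about an expectation value (proof in Appendix~\ref{app:filter}). For an operator $T$ on $AB$, put $\bar T_L\coloneqq\frac1L\sum_{i=1}^LT_{A_iB_i}$, and let $\{\bar T_L\geq u\}$ denote the spectral projector for $[u,\infty)$.

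\begin{lemma}[Filtering]\label{lem:filter}
Let $0\leq T\leq\1$ and $u,p\in(0,1]$. Let $\ket\psi$ be a unit vector on $A^LB^L$ of Schmidt rank at most $S$ with $\bra\psi\{\bar T_L\geq u\}\ket\psi\geq p$. For every integer $1\leq q\leq L$, there is a state $\xi_{AB}$ such that
\begin{equation}
\tr[T\xi]\geq u-\frac{\log(1/p)}{2q},\qquad
E_C(\xi)\leq\frac{\log S}{L}+h\Big(\frac qL\Big)+\frac{2q}{L}\log d .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:proof}

Put $R\coloneqq\frac1n\log|G|$. Since $E_C\leq\log d$, we may assume that $R<\log d$ and $\beta<1$. In particular $d\geq2$, so $\beta>0$. Define
\begin{equation}
\cK\coloneqq\{\xi_{AB}:\ E_C(\xi)\leq R+h(\beta)+2\beta\log d\}.
\end{equation}
This set of states is nonempty, convex, and compact by (F1) and (F2). We claim that
\begin{equation}\label{eq:claim}
\min_{\xi\in\cK}\tr[T(\bar\rho-\xi)]\leq\frac{\beta^2}{2}\qquad\text{for every }0\leq T\leq\1 .
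\end{equation}

This is clear if $\tr[T\bar\rho]=0$. Otherwise fix $0<\gamma<\tr[T\bar\rho]$, and put $u\coloneqq\tr[T\bar\rho]-\gamma$ and $\Pi_N\coloneqq\{\bar T_{nN}\geq u\}$. In the state $\cD(\tau)^{\ox N}$, the observable $\bar T_{nN}$ is an average of $N$ independent bounded variables with mean $\tr[T\bar\rho]$. Hence $\tr[\Pi_N\cD(\tau)^{\ox N}]\to1$.

We apply Proposition~\ref{prop:recycle} with $A^n$ and $B^n$ in place of $A$ and $B$. Since $2\log d\leq\log(|A||B|)$,
\begin{equation}
\frac{2\log(|A|^n|B|^n|G|)}{\lfloor\log k\rfloor}\leq n\beta^3 ,
\end{equation}
so we can take $c=n(\beta^3+\gamma)$. Fix $t$ so large that $k\log|J|\leq\gamma nt$, and put $L\coloneqq nNt$. The resulting state $\Sigma$ on $L$ pairs has Schmidt number at most $2^{L(R+\gamma)}$.

The operator $\bar T_L$ is the average of $t$ commuting copies of $\bar T_{nN}$, so $\Pi_N^{\ox t}\leq\{\bar T_L\geq u\}$. For all large $N$, a decomposition of $\Sigma$ therefore contains a unit vector $\ket\psi$ of Schmidt rank at most $2^{L(R+\gamma)}$ with
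\begin{equation}
\bra\psi\{\bar T_L\geq u\}\ket\psi\geq2^{-L(\beta^3+2\gamma)} .
\end{equation}
Lemma~\ref{lem:filter} with $q=\lceil\beta L\rceil$ gives a state $\xi$ satisfying
\begin{equation}
\tr[T(\bar\rho-\xi)]\leq\gamma+\frac{\beta^3+2\gamma}{2\beta},\qquad
E_C(\xi)\leq R+\gamma+h\Big(\frac qL\Big)+\frac{2q}{L}\log d .
\end{equation}
Let $N\to\infty$ and then $\gamma\to0$, passing to convergent subsequences of the states $\xi$. The limit lies in $\cK$ by (F2), and this proves \eqref{eq:claim}.

The expression $\tr[T(\bar\rho-\xi)]$ is affine in each of $T$ and $\xi$, and both range over compact convex sets. By the minimax theorem, a single $\xi\in\cK$ satisfies
\begin{equation}
\tfrac12\|\bar\rho-\xi\|_1=\max_{0\leq T\leq\1}\tr[T(\bar\rho-\xi)]\leq\frac{\beta^2}{2}.
\end{equation}
Now (F2) applies with $\eta\leq\beta$, and we conclude that
\begin{equation}
E_C(\bar\rho)\leq R+h(\beta)+4\beta\log d+g(\beta)\leq R+\Delta_k .
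\end{equation}
This proves Theorem~\ref{thm:finite}, and with it Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Applications for broadcasting and classical communication}\label{sec:applications}

\subsection{Conditioning on an extendible system}\label{sec:entropy}

If $J$ is a classical extension of a state on $AB$, then $H(B|J)$ is at least the entanglement of formation of that state. For a quantum extension, $H(B|J)$ can be negative. Extendibility of fixed high order nearly restores the classical bound at the level of rates.

\begin{corollary}\label{cor:entropy}
Let $\omega_{A^nB^nJ}$ be $k$-extendible on $J$, and let $\bar\rho$ be the average marginal of $\omega_{A^nB^n}$. Then
\begin{equation}
\min\{H(A^n|J)_\omega,\,H(B^n|J)_\omega\}\geq n\big(E_C(\bar\rho)-\Delta_k\big).
\end{equation}
\end{corollary}

\begin{proof}
By symmetry it suffices to consider $B^n$. Weak monotonicity, applied to two copies of $J$, gives $H(B^n|J)\geq0$. Let $r>H(B^n|J)$, and use $\omega^{\ox N}$ as a helper, with Alice holding everything except $J^N$. By (F5), she can transfer $B^{nN}$ to Bob using 1-LOCC and at most $Nr$ ebits. The average marginal $\bar\rho_N$ of the output converges to $\bar\rho$. By \eqref{eq:normal} and Theorem~\ref{thm:finite}, we have $r/n\geq E_C(\bar\rho_N)-\Delta_k$. Let $N\to\infty$, and then let $r$ decrease to $H(B^n|J)$.
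\end{proof}

\subsection{Broadcasting correlations}\label{sec:broadcast}

Suppose that the system $E$ of a state $\xi_{AE}$ is distributed among $k$ observers. Brand\~ao, Piani, and Horodecki~\cite{BPH15} showed that, as $k\to\infty$, their best average mutual information with $A$ tends to the value attainable by measuring $E$. Their estimate needs $k$ to be large compared with $|E|$, so for $n$ copies it needs exponentially many observers. We show that a number independent of $n$ suffices at the level of rates.

Let $\psi_{ABE}$ purify $\xi_{AE}$. The Koashi--Winter relation~\cite{KW04} states that
\begin{equation}\label{eq:KW}
C^{\leftarrow}_\infty(\xi)\coloneqq\lim_{n\to\infty}\frac1n\max I(A^n;X)=H(A)_\xi-E_C(\psi_{AB}),
\end{equation}
where the maximum is over measurements $E^n\to X$ applied to $\xi^{\ox n}$.

\begin{corollary}
For every $n$ and every channel $E^n\to J_1\cdots J_k$ applied to $\xi^{\ox n}$,
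\begin{equation}
\frac1{nk}\sum_{j=1}^kI(A^n;J_j)\leq C^{\leftarrow}_\infty(\xi)+\Delta_k ,
\end{equation}
where $\Delta_k$ is evaluated with $|B|=\operatorname{rank}\xi$.
\end{corollary}

\begin{proof}
Apply the channel to $\psi^{\ox n}$. Embed each output in $J\coloneqq\bigoplus_jJ_j$, and permute the $k$ outputs uniformly at random. The resulting state on $A^nB^nJ$ is $k$-extendible on $J$, and $H(A^n|J)=\frac1k\sum_jH(A^n|J_j)$. The claim follows from Corollary~\ref{cor:entropy} and \eqref{eq:KW}.
\end{proof}

Measuring $E^n$ and copying the outcome achieves $C^{\leftarrow}_\infty(\xi)$ as $n\to\infty$, for every $k$. The bound is therefore tight as $k\to\infty$.

\subsection{Classical communication with extendible entanglement}\label{sec:capacity}

Let $C(\cN)$ be the unassisted classical capacity of a channel $\cN:A'\to B$. Let $C^{(k)}(\cN)$ be its classical capacity when the sender and receiver may share, for each block, any state that is $k$-extendible on the receiver's system $J$. Fix a Stinespring isometry $W:A'\to AB$ of $\cN$, with environment $A$.

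\begin{corollary}
For every channel and every $k\geq2$, we have $C(\cN)\leq C^{(k)}(\cN)\leq C(\cN)+\Delta_k$.
\end{corollary}

\begin{proof}
The first inequality is immediate. Consider an assisted code of length $n$ with a uniform message $X$. Given $X=x$, the state on $A^nB^nJ$ is $k$-extendible on $J$, because the encoder does not act on $J$. Its average marginal on $AB$ is $W\phi_xW^\dagger$ for some input state $\phi_x$. Let $\phi$ be the average of the $\phi_x$. Since $I(X;J)=0$,
\begin{align}
I(X;B^nJ)&=H(B^n|J)-H(B^n|JX)\\
&\leq n\big[H(\cN(\phi))-E_C(W\phi W^\dagger)+\Delta_k\big].
\end{align}
Here we used subadditivity for the first term, and Corollary~\ref{cor:entropy} and convexity of $E_C$ for the second.

An optimal pure-state decomposition of $(W\phi W^\dagger)^{\ox m}$ gives an input ensemble for $\cN^{\ox m}$ with Holevo information $mH(\cN(\phi))-E_F((W\phi W^\dagger)^{\ox m})$~\cite{MSW04}. Dividing by $m$ and taking the limit gives $H(\cN(\phi))-E_C(W\phi W^\dagger)\leq C(\cN)$. The Holevo bound and Fano's inequality complete the proof.
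\end{proof}

\subsection{Examples}\label{sec:examples}

The following two families show what helpers of finite order can achieve.

\textbf{Erased states:} Let $\rho^\varepsilon\coloneqq(1-\varepsilon)\Phi^2+\varepsilon\,\pi_A\ox\proj{\perp}_B$, where $\ket\perp$ is an erasure flag. Its entanglement cost is $1-\varepsilon$. Convexity gives the upper bound, and distillation by reporting the erasures gives the lower bound.

For $0<\varepsilon\leq1-1/k$, the state $\rho^\varepsilon$ is a mixture of the $k$-extendible state $\rho^{1-1/k}$ and of $\Phi^2$, the latter with weight $1-k\varepsilon/(k-1)$. Alice can choose the component at random for each copy and announce her choices. Hence
\begin{equation}\label{eq:erased}
E_C(\rho^\varepsilon)-E_C^{(k)}(\rho^\varepsilon)\geq\frac{\varepsilon}{k-1}.
\end{equation}
Thus the limit in Theorem~\ref{thm:main} need not be attained at any finite $k$.

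\textbf{Fermionic states:} Let $d>k\geq2$ and $r\coloneqq\lceil d/k\rceil$. Let $\alpha_{AB}$ be the maximally mixed state on the antisymmetric subspace $\Lambda^r(\mathbb C^d)$, where Alice holds one particle and Bob holds the other $r-1$. Write $E_{\rm sq}$ for the squashed entanglement, which is the infimum of $\frac12I(A;B|E)$ over all extensions~\cite{CW04}.

\begin{theorem}[Extendible states of nearly maximal cost]\label{thm:fermion}
The state $\alpha_{AB}$ has $|A|=d$, is $k$-extendible on $B$, and satisfies
\begin{equation}
E_C(\alpha)\geq\log\frac{d}{ek},\qquad E_C^{(k)}(\alpha)=0,\qquad E_{\rm sq}(\alpha)\leq\log\frac{k+1}{k-1}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fermion}. For two particles, Christandl, Schuch, and Winter~\cite{CSW12} proved $E_C\geq\log\frac43$ by bounding the purity of a reduced state, and we follow their strategy. Lancien \emph{et al.}~\cite{Lan16} used antisymmetric states of many particles to show that $E_C$ is not monogamous. Related single-copy purity bounds appear in~\cite{Chr24}.

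With $d=2^n$ and $k$ fixed, Theorem~\ref{thm:fermion} gives a free state that occupies $n$ of Alice's qubits and costs $n-O(1)$ ebits. By Theorem~\ref{thm:finite}, even such a helper saves at most $n\Delta_k+o(n)$ ebits in preparing $n$ copies of a fixed target with vanishing error.

\section{Concluding remarks}

For one-way dilution, the entanglement cost of every finite-dimensional state is the limit of its costs relative to the $k$-extendible states. This holds although extendible states can themselves be almost maximally costly. The reason is that a helper can be restored after use, with a postselection exponent that depends on the sizes of the output and of the ebit register but not on the size of the helper.

Several questions remain. For fixed dimensions, our bound on $E_C-E_C^{(k)}$ is $O((\log k)^{-1/3}\log\log k)$, while \eqref{eq:erased} gives a lower bound of order $1/k$. We do not know the true rate. We have also not determined the cost at a fixed nonzero error, and our results give no algorithm for $E_C^{(k)}$. Finally, it would be useful to extend Proposition~\ref{prop:recycle} to protocols that consume mixed states in place of ebits.

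\appendix

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

Throughout, let $\alpha_N$ be the operators that witness the assumed domination.

Rule (a) holds because channels preserve the operator order and do not increase trace distance.

For rule (b), the map $\tr_{O^N}[\Pi_N(\cdot)\Pi_N]$ is completely positive and trace nonincreasing. It therefore preserves the operator order, and
\begin{equation}
\big\|\tr_{O^N}[\Pi_N\alpha_N\Pi_N]-\xi_W^{\ox N}\big\|_1
\leq\big\|\alpha_N-\xi^{\ox N}\big\|_1+\tr\big[(\1-\Pi_N)\xi_O^{\ox N}\big]\to0 .
\end{equation}

For rule (c), purify $\xi_{XYZ}$ to $\xi_{XYZR}$ and apply (F4) with $q=c/2$. Define
\begin{equation}
\cP_N(\cdot)\coloneqq\cF_N\big(\pi_C\ox\pi_{K'}\ox(\cdot)\big).
\end{equation}
This channel depends only on $\xi$, $c$, and $N$.

Put $s_N\coloneqq\tr\alpha_N$, so that $s_N\to1$. By Uhlmann's theorem, the state $\alpha_N/s_N$ has an extension $\tilde\alpha_N$ to $(XYZR)^N$ whose fidelity with $\xi^{\ox N}$ equals the fidelity of $\alpha_N/s_N$ with $\xi_{YZ}^{\ox N}$. Thus $\|\tilde\alpha_N-\xi^{\ox N}\|_1\to0$. Let
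\begin{equation}
\theta_N\coloneqq\cE_N(\tilde\alpha_N\ox\Phi_{KK'}),
\end{equation}
which is a state on $CK'Y^NZ^N$. By (F4) and the triangle inequality,
\begin{equation}\label{eq:close}
\big\|s_N\cF_N(\theta_N)-\xi_{XYZ}^{\ox N}\big\|_1\to0 .
\end{equation}

The encoder does not act on $K'Y^NZ^N$, so $\tr_C\theta_N=\pi_{K'}\ox\alpha_N/s_N$. Averaging $\theta_N$ over conjugation by the $|C|^2$ Weyl unitaries on $C$ gives $\pi_C\ox\tr_C\theta_N$. One of these unitaries is the identity, and hence
\begin{equation}
s_N\theta_N\leq|C|^2\,\pi_C\ox\pi_{K'}\ox\alpha_N .
\end{equation}
Applying $\cF_N$ and using $|C|^2\leq2^{Nc}$, we obtain
\begin{equation}
\cP_N(\Gamma_N)\geq2^{-Na}\cP_N(\alpha_N)\geq2^{-N(a+c)}s_N\cF_N(\theta_N).
\end{equation}
Together with \eqref{eq:close}, this is the required domination.

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

For $0\leq s\leq k-1$, define
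\begin{equation}
a(s)\coloneqq H(AG|J_1\cdots J_s)_\tau,\qquad b(s)\coloneqq H(B|J'J_1\cdots J_s)_\omega .
\end{equation}
Both functions are nonincreasing by strong subadditivity. They satisfy $|a(s)|\leq\log(|A||G|)$ and $|b(s)|\leq\log|B|$.

The state $\tau$ is symmetric in $J_0,\ldots,J_{k-1}$, and $\omega$ is symmetric in $J_1,\ldots,J_{k-1}$. Whenever $2m+1\leq k-1$, it follows that
\begin{align}
I(AG;J_0Z|Y)_\tau&=a(m)-a(2m+1),\\
I(B;Y|J'Z)_\omega&=b(m)-b(2m)\leq b(m)-b(2m+1).
\end{align}
Let $\ell\coloneqq\lfloor\log k\rfloor$ and $m_i\coloneqq2^i-1$. Then $m_{i+1}=2m_i+1$ and $m_\ell\leq k-1$. Summing the two right-hand sides over $m=m_0,\ldots,m_{\ell-1}$ gives
\begin{equation}
a(0)-a(m_\ell)+b(0)-b(m_\ell)\leq2\log(|A||B||G|).
\end{equation}
At least one of these $\ell$ values of $m$ satisfies the claimed bound.

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $\mu_s\coloneqq\bra\psi\bar T_L^{\,s}\ket\psi$. These are the moments of a probability distribution on $[0,1]$, and the hypothesis gives $\mu_{2q}\geq pu^{2q}>0$. Let $\xi$ be the average marginal of the unit vector
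\begin{equation}
\ket\phi\coloneqq\mu_{2q}^{-1/2}\,\bar T_L^{\,q}\ket\psi .
\end{equation}
Jensen's inequality gives $\mu_{2q+1}\geq\mu_{2q}^{1+1/(2q)}$. Using also $2^{-x}\geq1-x$ for $x\geq0$, we find
\begin{equation}
\tr[T\xi]=\frac{\mu_{2q+1}}{\mu_{2q}}\geq\mu_{2q}^{1/(2q)}\geq u\,p^{1/(2q)}\geq u-\frac{\log(1/p)}{2q}.
\end{equation}

Every monomial in the expansion of $\bar T_L^{\,q}$ acts on at most $q$ pairs. We can therefore write $\bar T_L^{\,q}$ as a sum of $\binom Lq$ operators, each acting on a set of $q$ pairs. Each such operator is a sum of at most $d^{2q}$ product operators across the cut $A^L{:}B^L$. The Schmidt rank of $\ket\phi$ is thus at most
\begin{equation}
S\binom Lqd^{2q}\leq S\,2^{Lh(q/L)}d^{2q}.
\end{equation}
The bound on $E_C(\xi)$ follows from \eqref{eq:marginal}.

\section{Proof of Theorem~\ref{thm:fermion}}\label{app:fermion}

Write $\Lambda^s\coloneqq\Lambda^s(\mathbb C^d)$. For $s\leq s'\leq d$, the $s$-particle marginal of the maximally mixed state on $\Lambda^{s'}$ is maximally mixed on $\Lambda^s$. This holds because the marginal is invariant under $U(d)$ and $\Lambda^s$ is irreducible. Its entropy is $\log\binom ds$.

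\emph{Extendibility.} We have $1+k(r-1)\leq d$. The maximally mixed state on $\Lambda^{1+k(r-1)}$, divided into one particle and $k$ groups of $r-1$ particles, is a $k$-extension of $\alpha$. Thus $\alpha^{\ox n}$ is itself an admissible helper, and $E_C^{(k)}(\alpha)=0$.

\emph{Squashed entanglement.} Extend $\alpha$ by a system $E$ of $m=\lfloor(d-r)/2\rfloor$ further particles. Then
\begin{equation}
I(A;B|E)=\log\frac{\binom d{m+1}\binom d{m+r-1}}{\binom dm\binom d{m+r}}
=\log\Big(1+\frac{r-1}{m+1}\Big)+\log\Big(1+\frac{r-1}{d-m-r+1}\Big).
\end{equation}
Both denominators on the right are at least $(d-r+1)/2\geq(k-1)(r-1)/2$. Each logarithm is therefore at most $\log\frac{k+1}{k-1}$.

\emph{An operator bound.} Let $Q$ project $(\mathbb C^d)^{\ox2r}$ onto $\Lambda^r\ox\Lambda^r$. For $0\leq t\leq r$, let $s_t$ exchange the first $t$ particles of one half with the first $t$ particles of the other, and put $F_t\coloneqq Qs_tQ$. We claim that, for $0\leq p\leq1$,
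\begin{equation}\label{eq:W}
\Big\|\sum_{t=0}^rw_tF_t\Big\|_\infty\leq1,\qquad w_t\coloneqq\binom rt^2p^t(1-p)^{r-t}.
\end{equation}

To prove this, attach a qubit to each particle. Let $P=\frac1{(2r)!}\sum_\sigma\sgn(\sigma)\sigma$ be the antisymmetric projector on $(\mathbb C^d\ox\mathbb C^2)^{\ox2r}$. On $\Lambda^r\ox\Lambda^r$, define the map
\begin{equation}
\iota\ket v\coloneqq\binom{2r}r^{1/2}P\big(\ket v\ox\ket{0^r1^r}\big).
\end{equation}
Let $U$ apply the rotation
\begin{equation}
\begin{pmatrix}\sqrt{1-p}&-\sqrt p\\ \sqrt p&\sqrt{1-p}\end{pmatrix}
\end{equation}
to every qubit. Since $U$ commutes with $P$,
\begin{equation}
\iota^\dagger U\iota=\frac1{(r!)^2}\sum_{\sigma\in S_{2r}}\bra{0^r1^r}U\sigma\ket{0^r1^r}\,\sgn(\sigma)\,Q\sigma Q .
\end{equation}
Exactly $\binom rt^2(r!)^2$ permutations move $t$ particles from the first half to the second. They form the double coset $(S_r\times S_r)s_t(S_r\times S_r)$. For each of them,
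\begin{equation}
\sgn(\sigma)Q\sigma Q=(-1)^tF_t,\qquad
\bra{0^r1^r}U\sigma\ket{0^r1^r}=(-p)^t(1-p)^{r-t}.
\end{equation}
Hence $\iota^\dagger U\iota=\sum_tw_tF_t$. The case $p=0$ shows that $\iota$ is an isometry. Since $U$ is unitary, \eqref{eq:W} follows.

\emph{Entanglement cost.} Let $\ket\psi\in(\Lambda^r)^{\ox n}$ be a unit vector. For any $t_1,\ldots,t_n$, the number
\begin{equation}
\bra\psi^{\ox2}F_{t_1}\ox\cdots\ox F_{t_n}\ket\psi^{\ox2}
\end{equation}
is the purity of the marginal of $\psi$ that keeps $t_i$ particles from the $i$th group, for each $i$. In particular, it is nonnegative. Expanding the tensor power of the operator in \eqref{eq:W} and keeping only the term $t_1=\cdots=t_n=1$ gives
\begin{equation}
w_1^n\tr[\psi_{A^n}^2]\leq\bra\psi^{\ox2}\Big(\sum_tw_tF_t\Big)^{\ox n}\ket\psi^{\ox2}\leq1 .
\end{equation}
With $p=1/r$, we have $w_1=r(1-1/r)^{r-1}\geq r/e$. Therefore
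\begin{equation}
H(A^n)_\psi\geq-\log\tr[\psi_{A^n}^2]\geq n\log(r/e).
\end{equation}
Every vector in a pure-state decomposition of $\alpha^{\ox n}$ lies in $(\Lambda^r)^{\ox n}$. Thus $E_F(\alpha^{\ox n})\geq n\log(r/e)$, and (F1) gives $E_C(\alpha)\geq\log(r/e)\geq\log\frac d{ek}$.

\end{document}
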